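\documentclass[twocolumn,3p,times]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\newenvironment{Proof}{{\noindent\it Proof.}\quad}{\hfill $\square$\par}
\biboptions{square, comma, sort&compress, numbers}

\begin{document}
\begin{frontmatter}
\title{A direct convergence proof for vehicle tracking/formation \\ under cascaded prescribed-time control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the closed-loop theorem of Wang, Chen and Zhang on prescribed-time vehicle tracking/formation. One scalar inequality, for the sum of a logarithmic range error and the line-of-sight error, covers interception, formation and formation keeping. No cascade theorem is used, and the vehicle speed is not assumed bounded. The result concerns solutions that exist with positive range, under a nondecreasing time scaling, bounded disturbances, and bounded target and reference speeds. For zero terminal range we keep the original gain condition and a linear lower bound on the range, which is implicit in the original proof and cannot be omitted. After the terminal time, small disturbances and switching errors cause proportionally small formation errors; exact holding under disturbances is impossible. We also show that the general cascade theorem behind the original proof is false as printed, and we prove a version with corrected hypotheses.
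\end{abstract}

\end{frontmatter}

\section{Introduction}
Rendezvous, interception and formation tasks ask a vehicle to take up a given position relative to a moving target at a given instant. Wang, Chen and Zhang \cite{WCZ} plan a relative path in polar coordinates and track it by backstepping, with gains that blow up at the terminal time $t_f$. Their main result \cite[Theorem~3]{WCZ} states that the errors in range, line-of-sight (LOS) angle, speed and heading vanish at $t_f$ despite bounded disturbances. Our purpose is to prove it by a simpler argument.

Two lines of earlier work are relevant.

\emph{Prescribed-time control:} Song, Wang, Holloway and Krstic \cite{Song} multiply the state by a function that blows up at $t_f$ and keep the product bounded. The controller of \cite{WCZ} is built on this idea, and so is the first step of our proof.

\emph{Cascaded systems:} Growth conditions for the stability of time-varying cascades are classical \cite{PL}. A prescribed-time counterpart is stated in \cite[Theorem~2]{WCZ}, with six comparison functions per subsystem. The vehicle theorem is deduced from it with the help of a lemma of \cite{Song}, explicit integrals of the gains, and a bound on a state-dependent coupling matrix that is asserted without proof. Later, Krishnamurthy, Khorrami and Tzes \cite{KKT} treated interconnections through polynomially bounded blow-up functions. Zuo et al.\ \cite{Zuo} used rescaled Lyapunov functions and integral estimates in which the convergence rate of the driving subsystem appears explicitly. Such criteria start from a stability estimate for the driven subsystem, which for the vehicle still has to be established. We know of no other proof of the vehicle theorem.

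\emph{Contributions of this work:} For a nondecreasing time scaling and bounded disturbances, we obtain the following.
\begin{enumerate}[(i)]
\item The vehicle theorem is proved from one elementary lemma (Theorem~\ref{thm:main}), for all positive gains and exponents and for bounded target and reference speeds. As in \cite{WCZ}, the solution is presupposed to exist with positive range. The bound on the coupling matrix is not assumed, and it can in fact fail. If it is granted, convergence at $t_f$ takes only a few lines (Remark~\ref{rem:short}).
\item Two clauses of the printed theorem do not hold literally, and we state them in qualified form. For zero terminal range, the gain condition must be accompanied by a lower bound on the range; we use the one implicit in the original proof. After $t_f$, a disturbance prevents exact holding. We prove a linear error bound for small disturbances and switching errors, and convergence for vanishing disturbances.
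\item The general cascade theorem of \cite{WCZ} is false as printed, even for two scalar linear subsystems. The same lemma gives a trajectory bound under its Lyapunov inequalities, and prescribed-time stability under a corrected limit condition (Theorem~\ref{thm:cascade}).
\end{enumerate}

The lemma is the usual sublevel-set argument of input-to-state stability \cite{SW}, and the logarithm of the range is a familiar coordinate in bearings-only tracking \cite{LPC}. Neither is new. The simplification comes from combining them with an estimate of the speed in terms of the tracking errors.

\emph{Notation}: $\|\cdot\|$ is the Euclidean or induced norm. We write $f\asymp g$ if $f/g$ lies between two positive constants. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. This also applies to norms and absolute values of solutions, whose derivatives vanish almost everywhere on their zero sets.

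\section{Formulation of the tracking/formation problem}
We recall the model of \cite{WCZ}. Let $R>0$ be the range and $q$ the LOS angle. The vehicle and the target have speeds $V_s,V_t$ and heading angles $\eta_s,\eta_t$. With $p(\eta)=[-\cos\eta,\ \sin\eta]^T$, their relative motion is
\begin{equation}\label{eq:kin}
[\dot R,\ R\dot q]^T=V_s\,p(\eta_s)-V_t\,p(\eta_t).
\end{equation}
The pair $(R,q)$ is to reach $(R_f,q_f)$ at time $t_f$. The case $R_f=0$ is interception, and $R_f>0$ is formation.

\subsection{Reference relative trajectory}
The reference obeys $[\dot R_d,\ R_d\dot q_d]^T=V_d\,p(\eta_d)$. Its range $R_d$ decreases to $R_f$, which it reaches at $t_f$, along the path planned in \cite{WCZ}:
\begin{equation}\label{eq:path}
\begin{aligned}
q_d&=q_f+C_1\zeta^{N_1}+C_2\zeta^{N_2},\\
\zeta&=\ln(1+R_d-R_f).
\end{aligned}
\end{equation}
Here $C_1,C_2$ are constants and $N_1,N_2$ are positive integers. For $t\ge t_f$ the reference rests at $(R_f,q_f)$, with $V_d=\eta_d=0$.

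The speeds $V_t$ and $V_d$ are assumed bounded. Since $\zeta$ is bounded and $|\dot\zeta|\le|\dot R_d|\le|V_d|$, it follows that
\begin{equation}\label{eq:L}
L=1+\sup_t\big(|V_t|+|\dot R_d|+|\dot q_d|\big)<\infty .
\end{equation}

\subsection{Kinematic model}
Put $R_e=R-R_d$, $q_e=q-q_d$, $v=[V_s,\eta_s]^T$ and $v_d=[V_d,\eta_d]^T$. Subtracting the reference from (\ref{eq:kin}) gives
\begin{equation}\label{eq:err}
\begin{aligned}
[\dot R_e,\ R\dot q_e]^T&=V_s\,p(\eta_s)-V_d\,p(\eta_d)+G\\
&=M(v-v_d)+G,
\end{aligned}
\end{equation}
where $G=-V_t\,p(\eta_t)-[0,\ R_e\dot q_d]^T$ and
\[
M=\Big[\,p(\eta_d),\ \ V_s\int_0^1p'\big(\eta_d+s(\eta_s-\eta_d)\big)\,\mathrm ds\,\Big].
\]
The columns of $M$ have norms at most $1$ and $|V_s|$. The coupling matrix mentioned above is $\bar M=\mathrm{diag}(1,1/R)M$.

\subsection{Dynamic model}
The input $u$ consists of the tangential and lateral accelerations, and
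\begin{equation}\label{eq:dyn}
\dot v=Bu+H+F,
\end{equation}
with $B=\mathrm{diag}(1,-1/V_s)$, $H=[0,\dot q]^T$ and disturbance $F=[d_V,-d_\theta]^T$.

\section{Prescribed-time convergence analysis}
Throughout, the time scaling $\tau$ is a nondecreasing $C^1$ function on $[0,t_f)$ with $\tau(0)=1$ and $\tau(t)\to\infty$ as $t\to t_f$.

\begin{problem}\label{prob}
How can the tracking errors of (\ref{eq:err}), (\ref{eq:dyn}) be shown to vanish at $t_f$ under the controller of \cite{WCZ}, when $\bar M$ depends on the state?
\end{problem}

\begin{algorithm}
Our answer to Problem~\ref{prob} has three parts.
\begin{enumerate}[(i)]
\item Bound the scaled speed and heading errors.
\item Estimate the speed from the error equations, so that the coupling becomes a small fraction of the gain.
\item Differentiate one scalar measure of the position error.
\end{enumerate}
\end{algorithm}

\subsection{Prescribed-time bounds for cascaded systems}
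The following lemma is the only part of this subsection needed for the vehicle.

\begin{lemma}\label{lem}
Let $y$ be locally absolutely continuous on $[t_0,T)$, where $T\le\infty$.
\begin{enumerate}[(a)]
\item If $\rho$ is nondecreasing and $\dot y\le0$ wherever $y>\rho$, then $y(t)\le\max\{y(t_0),\rho(t)\}$.
\item If $\rho$ is constant and $\dot y\le-K$ wherever $y>\rho$, with $K\ge0$ continuous and $\int_{t_0}^TK=\infty$, then $y\le\rho$ from some time on.
\end{enumerate}
\end{lemma}

\begin{Proof}
(a) Suppose that $y(t)>m=\max\{y(t_0),\rho(t)\}$. Let $s<t$ be the last instant with $y(s)=m$. Then $y>\rho$ on $(s,t]$, so $y(t)\le y(s)$, a contradiction. (b) If $y$ stayed above $\rho$, it would tend to $-\infty$. Once $y\le\rho$, part (a) keeps it there.
\end{Proof}

Consider now the cascade
\begin{equation}\label{eq:cascade}
\dot x_i=f_i(t,x_i,\Delta_i)+g_i(t,x_i,x_{i+1})x_{i+1},
\end{equation}
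for $i=1,\dots,n$, where the last term is absent for $i=n$. The maps $f_i,g_i$ are continuous and locally Lipschitz in the state, and $\|\Delta_i\|\le D$.

\begin{definition}
\cite{WCZ} A system is globally uniformly prescribed-time stable (GUPTS) if, for some $\gamma\in\mathcal{KL}$, all its solutions satisfy $\|x(t)\|\le\gamma(\|x(0)\|,\tau(t))$ on $[0,t_f)$.
\end{definition}

The hypotheses of \cite[Theorem~2]{WCZ} provide $C^1$ functions $V_i(t,x_i)$, constants $b_i,c_i>0$ and functions $\alpha_{ij}\in\mathcal K_\infty$, evaluated at $\tau(t)$, such that
\begin{equation}\label{eq:lyap}
\begin{aligned}
&\alpha_{i1}\|x_i\|^2\le V_i\le\alpha_{i2}\|x_i\|^2,\\
&\frac{\partial V_i}{\partial t}+\frac{\partial V_i}{\partial x_i}f_i
\le-\alpha_{i3}\|x_i\|^2+b_i\frac{\alpha_{i4}^2}{\alpha_{i3}}\|\Delta_i\|^2,\\
&\|\partial V_i/\partial x_i\|\le\alpha_{i4}\|x_i\|,\quad \alpha_{i3}=\alpha_{i4}\alpha_{i5},\\
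&\|(\partial V_i/\partial x_i)g_i\|\le c_i\alpha_{i6}\|x_i\|\quad(i<n).
\end{aligned}
\end{equation}
That theorem asserts that the cascade is GUPTS if the isolated subsystems are GUPTS and, as $t\to t_f$,
\begin{equation}\label{eq:old}
\alpha_{i6}/(\alpha_{i3}\alpha_{i+1,5})\to0\quad(i<n).
\end{equation}
Example~1 in Section~\ref{sec:ex} refutes this assertion. The reason is that $x_{i+1}$ need not decay like $1/\alpha_{i+1,5}$. A valid rate is defined, for $i=n,\dots,1$, by
\begin{equation}\label{eq:rate}
\begin{aligned}
r_i(t)&=\alpha_{i1}^{-1/2}\max_{0\le s\le t}\psi_i(s),\\
\psi_i&=\alpha_{i2}^{1/2}\Big(\frac1{\alpha_{i5}}+\frac{\alpha_{i6}}{\alpha_{i3}}\,r_{i+1}\Big),
\end{aligned}
\end{equation}
where the last term is again absent for $i=n$.

\begin{theorem}\label{thm:cascade}
Assume (\ref{eq:lyap}).

(i) Every solution of (\ref{eq:cascade}) exists on $[0,t_f)$ and satisfies
\begin{equation}\label{eq:bound}
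\|x_i(t)\|\le C\,(\|x(0)\|+D)\,r_i(t),
\end{equation}
with $C$ independent of the solution and of the disturbances.

(ii) Suppose also that each $\alpha_{i2}/\alpha_{i1}$ is bounded and that
\begin{equation}\label{eq:new}
\alpha_{i6}\,r_{i+1}/\alpha_{i3}\to0\quad(i<n).
\end{equation}
Then $\|x(t)\|\le\gamma(\|x(0)\|+D,\tau(t))$ for some $\gamma\in\mathcal{KL}$. Thus $x\to0$ as $t\to t_f$, and the cascade is GUPTS when $D=0$.
\end{theorem}

\begin{Proof}
See Appendix~A.
\end{Proof}

\begin{remark}\label{rem:comp}
Both applications in \cite{WCZ} have $\alpha_{i1}\asymp\alpha_{i2}\asymp\alpha_{i5}^2$. In that situation $r_n\asymp1/\alpha_{n5}$, so for $n=2$ condition (\ref{eq:new}) is exactly (\ref{eq:old}). For $n>2$ it suffices to add that the ratio in (\ref{eq:old}) is $O(1/\alpha_{i5})$ for $1<i<n$. Indeed, downward induction then gives $\psi_i\asymp1$ and $r_i\asymp1/\alpha_{i5}$ for $i>1$.
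\end{remark}

\subsection{Prescribed-time convergence of the vehicle loop}
Fix $k_1,k_2,\lambda_2,h_1,h_2>0$ and put $\kappa=k_2+\lambda_2$. Let $\mu_i=\tau^{h_i}$ for $t<t_f$ and $\mu_i=1$ for $t\ge t_f$. The gains are
\[
K_1=k_1\mu_1+\dot\mu_1/\mu_1,\qquad K_2=\kappa\mu_2+\dot\mu_2/\mu_2 .
\]
Write $x_1=[R_e,q_e]^T$ and $x_2=[e_V,e_\eta]^T=v-v^*$. The controller of \cite{WCZ} is
\begin{equation}\label{eq:ctrl}
\begin{aligned}
\alpha^*&=-K_1[R_e,\ Rq_e]^T-G+Mv_d,\\
u&=B^{-1}(-K_2x_2+\dot v^*-H).
\end{aligned}
\end{equation}
For $t<t_f$, the virtual control $v^*=[V_s^*,\eta_s^*]^T$ equals $M^{-1}\alpha^*$. For $t\ge t_f$, it is given by $V_s^*p(\eta_s^*)=\alpha^*$ with $V_s^*\ge0$.

\begin{remark}
In \cite[(22)]{WCZ}, $\dot v^*$ is printed with the opposite sign, and the arctangent for $\eta_s^*$ has its ratio inverted. We use the forms that produce the error equations (29), (30) analysed there. The law is implicit, since $v^*$ depends on $v$. Here, as in \cite{WCZ}, a closed-loop solution is one along which $R>0$ and the law is defined. Its existence is not asserted.
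\end{remark}

Set $w=Mx_2$ for $t<t_f$, and $w=V_sp(\eta_s)-V_s^*p(\eta_s^*)$ for $t\ge t_f$. In both phases, (\ref{eq:err}), (\ref{eq:dyn}) and (\ref{eq:ctrl}) give
\begin{subequations}\label{eq:loop}
\begin{align}
&\dot R_e=-K_1R_e+w_1,\quad \dot q_e=-K_1q_e+w_2/R,\label{eq:loop1}\\
&\dot x_2=-K_2x_2+F,\label{eq:loop2}\\
&\|w\|\le|e_V|+|V_s||e_\eta|\le(1+|V_s|)\|x_2\|.\label{eq:loop3}
\end{align}
\end{subequations}
For $t_0\in\{0,t_f\}$ and a disturbance bound $\sigma\ge0$, let
\[
\delta(t_0)=\max\{\|x_2(t_0)\|,\ \sigma/\kappa\},
\]
where $x_2(t_f)$ is the value after the controller switches.

\begin{theorem}\label{thm:main}
Let $V_t,V_d$ be bounded and $\|F\|\le\sigma$. Along any closed-loop solution on $[0,t_f)$, the errors $(R_e,q_e,e_V,e_\eta)$ tend to zero as $t\to t_f$ in each of the following cases:
\begin{enumerate}[(i)]
\item $R_f=0$, $(t_f-t)\mu_1\mu_2\to\infty$, and $R\ge c(t_f-t)$ for some $c>0$;
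\item $R_f>0$.
\end{enumerate}
In case (ii), suppose that the solution continues on $[t_f,\infty)$. There are $\bar\delta,C>0$, depending only on $k_1,R_f,L$, such that $\delta(t_f)\le\bar\delta$ implies
\begin{equation}\label{eq:keep}
\|x_1(t)\|+\|x_2(t)\|\le C\,\delta(t_f),\quad t\ge t_f .
\end{equation}
If $F\to0$ as $t\to\infty$, then $x_1,x_2\to0$, whatever the value of $\delta(t_f)$.
\end{theorem}

\begin{Proof}
Steps 1--3 apply to both phases, which start at $t_0=0$ and $t_0=t_f$.

\emph{Step 1.} Speed and heading errors.

By (\ref{eq:loop2}), $y=\mu_2\|x_2\|$ satisfies $\dot y\le\mu_2(\|F\|-\kappa y)$. Lemma~\ref{lem}(a) gives
\begin{equation}\label{eq:x2}
\|x_2\|\le\delta(t_0)/\mu_2 .
\end{equation}

\emph{Step 2.} The coupling is a small fraction of the gain.

Let $W=(|w_1|+|w_2|)/R$. By (\ref{eq:kin}), $|V_s|\le|V_t|+|\dot R|+R|\dot q|$. Hence (\ref{eq:L}) and (\ref{eq:loop1}) give
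\[
1+|V_s|\le L(1+R)+K_1(|R_e|+R|q_e|)+RW .
\]
By (\ref{eq:loop3}), $RW\le2\|x_2\|(1+|V_s|)$. When $\|x_2\|\le1/4$, we can therefore absorb the term $RW$ and obtain
\begin{equation}\label{eq:W0}
W\le4\|x_2\|\Big[L+\frac LR+K_1\Big(\frac{|R_e|}R+|q_e|\Big)\Big].
\end{equation}
Put $a=1$ in case (i), $a=0$ in case (ii), and
\[
\xi=\frac{|R_e|}{R+a}+|q_e| .
\]
In case (i), $R_d\le L(t_f-t)$, so $|R_e|/R\le1+L/c$; also $1/R\le1/(c(t_f-t))$. In case (ii), $R_f/R\le R_d/R\le1+\xi$. Since $K_1\ge k_1\mu_1\ge k_1$, inequality (\ref{eq:W0}) becomes
\begin{equation}\label{eq:W}
W\le\varepsilon K_1(1+\xi),\quad
\varepsilon=C_0\|x_2\|\Big(1+\frac a{(t_f-t)\mu_1}\Big),
\end{equation}
for a constant $C_0\ge4$. In case (ii) this means $\varepsilon=C_0\|x_2\|$, and one can take $C_0=4+4L(1+1/R_f)/k_1$.

\emph{Step 3.} One inequality for the position error.

Define
\[
\ell=\ln\frac{R+a}{R_d+a},\qquad U=|\ell|+|q_e| .
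\]
Then $\ell$ has the sign of $R_e$, and (\ref{eq:loop1}) gives
\[
\dot\ell=-\Big(K_1+\frac{\dot R_d}{R_d+a}\Big)\frac{R_e}{R+a}+\frac{w_1}{R+a}.
\]
Moreover, $|R_e|/(R+a)=|1-e^{-\ell}|\ge\frac12\min\{|\ell|,1\}$, so $\xi\ge\frac12\min\{U,1\}$. Consider any instant at which
\begin{equation}\label{eq:small}
\varepsilon\le1/4,\qquad |\dot R_d|/(R_d+a)\le K_1/4 .
\end{equation}
Then $\|x_2\|\le1/4$, so (\ref{eq:W}) applies and
\begin{equation}\label{eq:U}
\begin{aligned}
\dot U&\le-\tfrac34K_1\xi+W\le-K_1\big(\tfrac12\xi-\varepsilon\big)\\
&\le-K_1\big(\tfrac14\min\{U,1\}-\varepsilon\big).
\end{aligned}
\end{equation}

\emph{Step 4.} Convergence and formation keeping.

Let $t\to t_f$. By (\ref{eq:x2}), $x_2\to0$ and $\varepsilon\to0$; in case (i) the latter uses $(t_f-t)\mu_1\mu_2\to\infty$. Since $K_1\to\infty$ and $R_d+a\ge R_f+a>0$, condition (\ref{eq:small}) holds near $t_f$. Fix $\rho\in(0,1)$. From some time on, (\ref{eq:U}) gives $\dot U\le-\rho K_1/8$ wherever $U>\rho$. As $\int_0^tK_1\ge\ln\mu_1(t)\to\infty$, Lemma~\ref{lem}(b) shows that eventually $U\le\rho$. Thus $U\to0$, so $q_e\to0$ and $R_e=(R_d+a)(e^\ell-1)\to0$.

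For $t\ge t_f$ in case (ii), we have $K_1=k_1$, $\dot R_d=0$ and $\varepsilon\le C_0\delta(t_f)$. Also $U(t_f)=0$ by continuity. Take $\bar\delta=1/(4C_0)$. If $\delta(t_f)\le\bar\delta$, then (\ref{eq:U}) and Lemma~\ref{lem}(a) give $U\le4C_0\delta(t_f)\le1$. Since then $\|x_1\|\le(1+2R_f)U$, this and (\ref{eq:x2}) prove (\ref{eq:keep}).

Finally, if $F\to0$, Lemma~\ref{lem}(b) applied to the differential inequality of Step~1 gives $x_2\to0$. Hence $\varepsilon\to0$, and the argument for $U\to0$ applies again as $t\to\infty$.
\end{Proof}

\begin{remark}\label{rem:short}
The proof in \cite{WCZ} takes for granted that $\|\bar M\|=O(1)$ if $R_f>0$, and that $\|\bar M\|=O(1/(t_f-t))$ if $R_f=0$. The second bound is where $R\ge c(t_f-t)$ enters there. With these premises, Step~1 alone proves convergence at $t_f$. Indeed, repeating it for $\dot x_1=-K_1x_1+\bar Mx_2$ gives
\[
\mu_1\|x_1\|\le\max\Big\{\|x_1(0)\|,\ \frac{\delta(0)}{k_1}\sup_{[0,t]}\frac{\|\bar M\|}{\mu_2}\Big\}.
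\]
If $R_f>0$, the right side is bounded. If $R_f=0$, put $\theta=h_1/(h_1+h_2)$. The gain condition says that $(t_f-t)^\theta\mu_1$ and $(t_f-t)^{1-\theta}\mu_2$ tend to infinity. The right side is therefore $O((t_f-t)^{-\theta})=o(\mu_1)$. In both cases $x_1\to0$. This argument does not even need $\tau$ to be monotone.
\end{remark}

\begin{remark}
By (\ref{eq:keep}), the formation is held exactly if $F=0$ and $x_2(t_f)=0$. No lower bound on $k_1,k_2$ is needed, unlike in Step~4 of the original proof. The disturbance cannot be dropped from (\ref{eq:keep}). If $x_1=0$ and $V_s>0$ on an interval after $t_f$, then $w=0$, hence $e_V=0$, and (\ref{eq:loop2}) forces $d_V=0$ there.
\end{remark}

\section{Extension to simultaneous tracking/formation}
Suppose that several vehicles follow references of the form (\ref{eq:path}), all ending at the same time $t_f$. Their closed loops are not coupled. If each satisfies the hypotheses of Theorem~\ref{thm:main}, then each pair $(R,q)$ tends to its own $(R_f,q_f)$ as $t\to t_f$. The vehicles may use different gains and different time scalings.

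\section{Analytical examples}\label{sec:ex}

\emph{Example 1: condition (\ref{eq:old}) is insufficient.}
Let $t_f=1$ and $\tau=1/(1-t)$, so that $\dot\tau=\tau^2$. Consider the undisturbed scalar cascade
\[
\dot x_i=-k\tau x_i+\tau^{7/4}x_{i+1},\qquad x_{n+1}=0 .
\]
Each isolated subsystem has the solutions $x_i(0)\tau^{-k}$ and is GUPTS. For $0<m<k$, the functions $V_i=\tau^{2m}x_i^2$ satisfy (\ref{eq:lyap}) with $c_i=2$ and
\begin{gather*}
\alpha_{i1}=\alpha_{i2}=\tau^{2m},\qquad \alpha_{i4}=2\tau^{2m},\\
\alpha_{i5}=(k-m)\tau,\qquad \alpha_{i6}=\tau^{2m+7/4}.
\end{gather*}
The ratio in (\ref{eq:old}) is $\tau^{-1/4}/(2(k-m)^2)$, which tends to zero. However, differentiation shows that
\[
x_{n-j}=\frac{(4/3)^j}{j!}\,\tau^{3j/4-k},\quad j=0,\dots,n-1,
\]
is a solution. For $(n,k,m)=(2,\frac12,\frac14)$, it has $x_1=\frac43\tau^{1/4}\to\infty$. For $(n,k,m)=(3,\frac54,1)$, it has $x_1=\frac89\tau^{1/4}\to\infty$, although $\alpha_{i1}\asymp\alpha_{i2}\asymp\alpha_{i5}^2$. Some additional condition for $n>2$, such as that of Remark~\ref{rem:comp}, is therefore necessary.

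\emph{Example 2: $\bar M$ can be unbounded when $R_f>0$.}
Take $\tau=1+\ln(t_f/(t_f-t))$, the scaling simulated in \cite{WCZ}. Consider motion along a fixed line, with $\eta_s=\eta_d=\eta_t=0$ and $q_e=0$. Let $V_t=2$, $V_d\ge0$, $F=0$, $R_e(0)=0$ and $e_V(0)=-1$. Then $-1\le e_V<0$ and $w=[-e_V,0]^T$.

The function $\omega=\mu_1R_e$ satisfies $\dot\omega=\mu_1(-k_1\omega-e_V)$. Hence $\omega\exp(k_1\int_0^t\mu_1)$ increases strictly from zero. Since $\int_0^{t_f}\mu_1<\infty$, we have $\liminf_{t\to t_f}\omega>0$. Therefore
\[
V_s=V_t+V_d+K_1R_e+e_V\ge1+\frac{h_1\omega}{(t_f-t)\tau^{h_1+1}}
\]
tends to infinity, and $\bar M=\mathrm{diag}(-1,V_s/R)$ is unbounded. Theorem~\ref{thm:main} still gives convergence of the errors as $t\to t_f$.

\emph{Example 3: the range bound in case (i) cannot be omitted.}
Let $t_f=1$, $s=1-t$, $\tau=1/s$ and $h_1=h_2=1$, so that $s\mu_1\mu_2\to\infty$. Take $R_d=s^2$, $q_d=\eta_d=0$, $V_t=1$ and $\eta_t=0$. Prescribe $R=s^2$ and a smooth $q$ with $q(0)=0$ and $q=1$ for $t\ge1/2$.

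Equation (\ref{eq:kin}) then determines $V_s\ge1$ and $|\eta_s|<\pi/2$ through
\[
V_s\cos\eta_s=1+2s,\qquad V_s\sin\eta_s=s^2\dot q .
\]
Thus $M$ is invertible and $x_2$ is smooth. For $t\ge1/2$, equation (\ref{eq:loop1}) gives
\[
x_2=[\,0,\ (k_1+1)s/(1+2s)\,]^T .
\]
Since $K_2=(\kappa+1)/s$, the disturbance $F=\dot x_2+K_2x_2$ is bounded. With this $F$ the motion is a closed-loop solution with $R>0$, yet $q_e\to1$.

\section{Conclusion}
The closed-loop theorem of \cite{WCZ}, with the qualifications stated in Theorem~\ref{thm:main}, follows from the bound (\ref{eq:x2}) and the scalar inequality (\ref{eq:U}). It does not depend on the general cascade theorem, which is false as printed and holds under the corrected hypotheses of Theorem~\ref{thm:cascade}. Conditions on the initial data that keep the implicit control law well defined up to $t_f$ remain to be found.

\appendix
\section{Proof of Theorem 1}
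\emph{Step 1.} The trajectory bound.

Put $E=\|x(0)\|+D$ and work on the maximal interval of existence. We use downward induction on $i$. Let
\[
P=c_i\alpha_{i6}\|x_{i+1}\|/\alpha_{i3},\qquad Q=\sqrt{b_i}\,D/\alpha_{i5},
\]
with $P=0$ for $i=n$. By (\ref{eq:lyap}),
\[
\dot V_i\le-\alpha_{i3}\big(\|x_i\|^2-P\|x_i\|-Q^2\big).
\]
If $V_i>\alpha_{i2}(P+Q)^2$, then $\|x_i\|>P+Q$, and so $\dot V_i\le0$.

By (\ref{eq:rate}) and the induction hypothesis, $\alpha_{i2}^{1/2}(P+Q)\le CE\psi_i$ for a constant $C$. Enlarging $C$ to at least $\alpha_{i5}(1)$ also gives $V_i(0,x_i(0))^{1/2}\le CE\psi_i(0)$. Lemma~\ref{lem}(a) now yields
\[
\alpha_{i1}\|x_i\|^2\le V_i\le\Big(CE\max_{[0,t]}\psi_i\Big)^2,
\]
which is (\ref{eq:bound}). The $r_i$ are continuous on $[0,t_f)$, so no solution escapes before $t_f$.

\emph{Step 2.} Decay of the bound.

Under the hypotheses of (ii), $\psi_i=o(\alpha_{i1}^{1/2})$. Given $\rho>0$, choose $t_\rho$ such that $\psi_i\le\rho\,\alpha_{i1}^{1/2}$ on $[t_\rho,t_f)$. Since $\alpha_{i1}$ is nondecreasing in $t$,
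\[
r_i(t)\le\max\Big\{\rho,\ \alpha_{i1}^{-1/2}\max_{[0,t_\rho]}\psi_i\Big\}.
\]
As $\alpha_{i1}\to\infty$, it follows that $r_i\to0$.

The function $s\mapsto\sup\{\sum_ir_i(t):\tau(t)\ge s\}$ is thus finite and nonincreasing, and it tends to zero. Choose a continuous decreasing majorant $\beta$ that also tends to zero. Then $\gamma(E,s)=CE\beta(s)$ has the required properties.

\end{document}
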